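\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\elin}{\varepsilon^{\mathrm{lin}}}
\newcommand{\epc}{\varepsilon^{\mathrm{pc}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\begin{center}
{\bf \Large Sharp Orders of Finite-Dimensional Approximation of the Set of Integrable Trajectories of Contractive Urysohn Control Systems}
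\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

\textbf{Abstract.} A control system described by a Urysohn integral equation is studied. The equation is affine in the control, which ranges over a ball of $L_2$, and is contractive in the state $x\in\R^n$. The data are Lipschitz in the state and only square integrable in the independent variables. The exact worst-case orders of three kinds of finite-dimensional approximation are found, for fixed state and control dimensions and fixed bounds on the data. The approximating spaces may depend on the system. Let $r_n(N)$ be the rate of the optimal matching problem, of order $N^{-1/2}$ for $n=1$, $(\ln N/N)^{1/2}$ for $n=2$ and $N^{-1/n}$ for $n\geq3$. The Kolmogorov $N$-width of the set of integral terms of the trajectories has order $r_n(N)$, and the system reduces to $N$ scalar equations with this error. The best $N$-dimensional space of controls approximates the set of trajectories with error of order $1/\ln N$. Under an additional $L_2\log L$ bound on the data, the piecewise-constant controls on the best partition into $N$ measurable sets give an error of order $r_n(\ln N)$. No order depends on the number of independent variables.

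\section{Introduction}

The set of trajectories of a control system records everything that the system can do with its admissible controls. If the control resource is spent in the process, as energy or fuel is, then the controls obey an integral constraint (see, e.g. \cite{kra}) and range over an infinite-dimensional noncompact ball. A numerical description of the set of trajectories therefore begins with a passage to finite dimension. The basic question is how large this dimension has to be for a given accuracy.

The usual passage consists in taking piecewise-constant controls. For the attainable sets of ordinary differential equations it is developed in \cite{gus3}, \cite{gus4}, and for continuous trajectories of Urysohn integral equations in \cite{hus3}. An error estimate for a linear Hilbert--Schmidt operator is given in \cite{hushs}. The starting point of the present work is the paper \cite{src} of N.~Huseyin, A.~Huseyin and Kh.G.~Guseinov, where the kernels are merely measurable in the independent variables and the trajectories belong to $L_2$. It is proved there that finitely many piecewise-constant controls approximate the set of trajectories with any accuracy. The discretization parameters are obtained from the compactness of this set \cite{hus7}, so no rate of convergence results.

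The possibilities of approximation by linear spaces are measured by the Kolmogorov widths \cite{pin}. For linear control systems they are related to the Hankel singular values \cite{ung}. Their behaviour under holomorphic maps is studied in \cite{coh}. In \cite{zuy} the widths of reachable sets of nonlinear distributed systems are estimated through the norm or the width of the nonlinear terms. These results do not give a rate for the systems of \cite{src}, whose nonlinearities are only Lipschitz and whose trajectories have no smoothness.

In this paper the question is answered for the systems of \cite{src}, under a somewhat weaker contraction condition. Fix the dimensions $n$ and $m$ of the state and the control, the contraction constant and an $L_2$ bound on the data. Let $\mathcal N_n(\varepsilon)$ be $\varepsilon^{-2}$ for $n=1$, $\varepsilon^{-2}\ln(1/\varepsilon)$ for $n=2$ and $\varepsilon^{-n}$ for $n\geq3$. By Theorem \ref{main}, the least $N$ which guarantees a small error $\varepsilon$ is as follows, the space or the partition being chosen for the given system.

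\begin{center}
\begin{tabular}{ll}
\hline
dimension of a space approximating the integral terms of the trajectories & $N\asymp \mathcal N_n(\varepsilon)$\\
dimension of a space approximating the trajectories themselves & $\ln N\asymp 1/\varepsilon$\\
dimension of a space of controls & $\ln N\asymp 1/\varepsilon$\\
number of cells for piecewise-constant controls & $\ln N\asymp \mathcal N_n(\varepsilon)$\\
\hline
\end{tabular}
\end{center}

In the last line an additional $L_2\log L$ bound is assumed, since the $L_2$ bound alone gives no uniform rate for partitions. A trajectory is recovered from its integral term pointwise. Thus every such system has a reduced model of polynomial dimension which is valid for all admissible controls. In contrast, every linear discretization of the controls needs exponential dimension in the worst case, and piecewise-constant controls are far from being the best one.

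The proofs use ideas from other areas. The dependence on $n$, including the logarithm for $n=2$, is that of the optimal matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{akt}. Our extremal kernels are built from the dual solutions of the matching problem, and the Fourier estimate in Proposition \ref{fourier} is of the kind used for that problem in \cite{bob}. The result on partitions is a nonlinear counterpart of the weak regularity lemma \cite{fri}, whose order $(\ln N)^{-1/2}$ is known to be optimal \cite{con}. The auxiliary Proposition \ref{quant} is close to the decompositions of measures in \cite{eld}, \cite{jai}, and is proved with the functional of entropy-constrained quantization \cite{cho}. The replacement of a Lipschitz function of a scalar product by a scalar product in a tensor space is known in learning theory \cite{sha}, \cite{goe}; a multiscale form of it is needed here. Lower estimates by means of orthogonal ridge functions appear in \cite{bar}, and the greedy choice of a basis is that of the reduced basis method \cite{bin}.

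Section 2 contains the conditions on the system and the auxiliary propositions. In Section 3 the main theorem is stated and its upper estimates are proved. In Section 4 the systems which attain these estimates are constructed.

\section{The System's Description}

Let $E\subset\R^k$ be a compact set of Lebesgue measure $|E|>0$, and let $\lambda>0$, $\rho>0$. We study the system
\begin{equation}\label{sys}
x(\xi)=f(\xi,x(\xi))+\lambda\int_E\left[K_1(\xi,s,x(s))+K_2(\xi,s,x(s))u(s)\right]ds,\qquad \|u\|_2\leq\rho,
\end{equation}
with state $x(\xi)\in\R^n$ and control $u(s)\in\R^m$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or a matrix, and also the norm of an auxiliary Hilbert space.

Divide the Lebesgue measure by $|E|$ and replace $u$, $K_1$, $K_2$ by $|E|^{1/2}u/\rho$, $\lambda|E|K_1$, $\lambda\rho|E|^{1/2}K_2$. The solutions do not change, and the distances between them are multiplied by $|E|^{-1/2}$. Hence we assume from now on that $\lambda=\rho=1$ and that all integrals are taken with respect to the normalized measure $\mu$, $\mu(E)=1$. The set $V$ of admissible controls is the closed unit ball of $L_2(E;\R^m)$. The following conditions are imposed.

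\vspace{1mm}

\textbf{2.A.} $f(\cdot,x)$ is measurable for each $x$, $f(\cdot,0)\in L_2(E;\R^n)$, and $f(\xi,\cdot)$ is Lipschitz with constant $\kappa_0$ for almost all (a.a.) $\xi$.

\textbf{2.B.} $K_1(\cdot,\cdot,x)$ is measurable for each $x$, $K_1(\cdot,\cdot,0)\in L_2(E\times E;\R^n)$, and $K_1(\xi,s,\cdot)$ is Lipschitz with constant $\gamma_1(\xi,s)$ for a.a. $(\xi,s)$, where $\kappa_1=\|\gamma_1\|_2<\infty$.

\textbf{2.C.} $K_2(\cdot,\cdot,x)$ is measurable for each $x$, $K_2(\cdot,\cdot,0)\in L_2(E\times E;\R^{n\times m})$, and $K_2(\xi,s,\cdot)$ is Lipschitz with constant $\kappa_2$ for a.a. $(\xi,s)$.

\textbf{2.D.} $\kappa_0+\kappa_1+\kappa_2\leq q$, where $q\in(0,1)$.

\vspace{1mm}

The first three conditions are those of \cite{src}. The fourth condition of \cite{src} reads $6(\kappa_0^2+\kappa_1^2+\kappa_2^2)<1$ in our normalization, and it implies 2.D with $q=1/\sqrt2$. The size of the data is measured by the function
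\begin{equation*}
\omega(\xi)=1+|f(\xi,0)|+\|K_1(\xi,\cdot,0)\|_2+\|\gamma_1(\xi,\cdot)\|_2+\|K_2(\xi,\cdot,0)\|_2+\|K_2(\cdot,\xi,0)\|_2,
\end{equation*}
which belongs to $L_2(E)$. Fix $M\geq4$. Let $\mathcal S$ be the class of systems satisfying 2.A--2.D and $\|\omega\|_2\leq M$. Let $\mathcal S_*\subset\mathcal S$ consist of the systems which also satisfy the $L_2\log L$ bound $\int_E\omega^2\ln\omega\,d\xi\leq M^2$. All systems below belong to $\mathcal S$. The letters $C,c$, with or without indices, denote positive constants which depend only on $n,m,q,M$, and $a\asymp b$ means $cb\leq a\leq Cb$.

Denote by $T(x,u)$ the integral in \eqref{sys}, and put $G(x,u)=f(\cdot,x(\cdot))+T(x,u)$. A trajectory generated by $u\in V$ is a solution $x\in L_2(E;\R^n)$ of $x=G(x,u)$.

\begin{proposition}\label{basic}
Each $u\in V$ generates exactly one trajectory $x_u$, and
\begin{equation}\label{stab}
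\|x_u-y\|_2\leq\frac{\|G(y,u)-y\|_2}{1-q}\qquad\text{for all } y\in L_2(E;\R^n).
\end{equation}
Put $w_u=T(x_u,u)$ and $\beta=M/(1-q)^2$. Then
\begin{equation}\label{env}
|x_u(\xi)|\leq\beta\omega(\xi),\qquad |w_u(\xi)|\leq\beta\omega(\xi)\qquad\text{for a.a. }\xi.
\end{equation}
The maps $u\mapsto x_u$ and $u\mapsto w_u$ are Lipschitz with constant $C$.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $T(\cdot,u)$ is Lipschitz in $L_2$ with constant $\kappa_1+\kappa_2$. So $G(\cdot,u)$ is a $q$-contraction, which gives the first assertion. Since $|G(0,u)|\leq\omega$, we have $\|x_u\|_2\leq M/(1-q)$. Further,
\[
|w_u(\xi)|\leq\|K_1(\xi,\cdot,0)\|_2+\|K_2(\xi,\cdot,0)\|_2+\left(\|\gamma_1(\xi,\cdot)\|_2+1\right)\|x_u\|_2 .
\]
Hence $(1-q)|x_u|\leq|f(\cdot,0)|+|w_u|\leq M\omega/(1-q)$, and \eqref{env} follows. The kernel $K_2(\xi,s,x_u(s))$ has $L_2$ norm at most $C$, so \eqref{stab} with $y=x_u$ gives $\|x_v-x_u\|_2\leq C\|v-u\|_2$. It remains to note that $w_u=x_u-f(\cdot,x_u)$.
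\end{proof}

The set of trajectories and the set of their integral terms are
\[
\Z=\{x_u:u\in V\},\qquad \W=\{w_u:u\in V\}.
\]
For $w\in\R^n$ let $\Phi(\xi,w)$ be the solution $x\in\R^n$ of $x=f(\xi,x)+w$. It is measurable in $\xi$ and Lipschitz in $w$ with constant $(1-\kappa_0)^{-1}$, and $|\Phi(\xi,0)|\leq C\omega(\xi)$. We have $x_u(\xi)=\Phi(\xi,w_u(\xi))$, which will be written as $x_u=\Phi(w_u)$.

For a subspace $U\subset L_2(E;\R^m)$ put $\Z(U)=\{x_u:u\in U\cap V\}\subset\Z$. For a finite measurable partition $\Gamma$ of $E$, let $U_\Gamma$ be the space of controls which are constant on each cell, and let $P_\Gamma$ be the operator of averaging over the cells. The Hausdorff distance in $L_2$ is denoted by $h_2$.

\begin{definition}
The Kolmogorov width of a set $\mathcal G\subset L_2$, the error of the best space of controls and the error of the best partition are
\[
d_N(\mathcal G)=\inf_{\dim X\leq N}\,\sup_{g\in\mathcal G}\dist(g,X),\qquad
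\elin_N=\inf_{\dim U\leq N}h_2(\Z,\Z(U)),\qquad
\epc_N=\inf_{\#\Gamma\leq N}h_2(\Z,\Z(U_\Gamma)).
\]
\end{definition}

For $t>0$ we set
\begin{equation*}
r_1(t)=t^{-1/2},\qquad r_2(t)=\left(\frac{\ln(e+t)}{t}\right)^{1/2},\qquad r_n(t)=t^{-1/n}\quad(n\geq3).
\end{equation*}
These functions decrease, and $r_n(t/a)\leq\sqrt a\,r_n(t)$ for $a\geq1$.

The approximation of controls is governed by the set $\Y$ of the functions
\begin{equation}\label{adj}
p_{u,\varphi}(s)=\int_EK_2(\xi,s,x_u(s))^{T}\varphi(\xi)\,d\xi,\qquad u\in V,\quad\varphi\in L_2(E;\R^n),\quad \|\varphi\|_2\leq1 .
\end{equation}
By \eqref{env}, $|p_{u,\varphi}|\leq C\omega$.

\begin{proposition}\label{proj}
For every orthogonal projection $P$ in $L_2(E;\R^m)$ and every $u\in V$,
\[
\|x_u-x_{Pu}\|_2\leq\frac1{1-q}\,\sup_{p\in\Y}\|p-Pp\|_2 .
\]
\end{proposition}

\begin{proof}
Apply \eqref{stab} to the control $Pu$ and $y=x_u$, and use the equality
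\[
\langle\varphi,G(x_u,u)-G(x_u,Pu)\rangle=\langle p_{u,\varphi},u-Pu\rangle=\langle p_{u,\varphi}-Pp_{u,\varphi},u\rangle.\qedhere
\]
\end{proof}

The next notion is an approximate form of the classical norm of factorization through a Hilbert space.

\begin{definition}
A family $\mathcal G$ of measurable functions $E\to\mathbb C$ has type $(\Lambda,\delta)$ if there are a separable complex Hilbert space $H$ and a measurable map $a:E\to H$, $|a(s)|\leq\Lambda$, with the following property. For each $g\in\mathcal G$ there is $h\in H$, $|h|\leq1$, such that
\[
|g(s)-\langle a(s),h\rangle|\leq\delta\qquad\text{for a.a. }s\in E.
\]
A family of vector functions has type $(\Lambda,\delta)$ if, for every $i$, their $i$-th coordinates form a family of this type.
\end{definition}

When the functions are real, we may take real parts and regard $H$ as a real Hilbert space.

\begin{proposition}\label{type}
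(i) Let $\mathcal G_1$ and $\mathcal G_2$ be scalar families of types $(\Lambda_1,0)$ and $(\Lambda_2,0)$. The functions $g_1+g_2$, $g_1g_2$ and $\operatorname{Re}g_1$, where $g_i\in\mathcal G_i$, form families of types $(\Lambda_1+\Lambda_2,0)$, $(\Lambda_1\Lambda_2,0)$ and $(\Lambda_1,0)$ respectively.

(ii) Let $\mathcal G\subset L_2(E;\R^l)$, $l\in\{n,m\}$, and let $\mathcal G/\omega$ have type $(\Lambda,\delta)$. Then
\begin{equation}\label{width}
d_N(\mathcal G)\leq C\left(\Lambda N^{-1/2}+\delta\right),
\end{equation}
and for all $g_1,\ldots,g_N\in\mathcal G$
\begin{equation}\label{bessel}
\sum_{j=1}^N\dist\left(g_j,\spn\{g_1,\ldots,g_{j-1}\}\right)^2\leq C\left(\Lambda^2+N\delta^2\right).
\end{equation}
\end{proposition}

\begin{proof}
(i) We may assume $\Lambda_i>0$. Put $\theta_i=(\Lambda_i/(\Lambda_1+\Lambda_2))^{1/2}$. For sums take $a=(a_1/\theta_1,a_2/\theta_2)$ and $h=(\theta_1h_1,\theta_2h_2)$. For products take $a_1\otimes a_2$ and $h_1\otimes h_2$. Conjugation of the coordinates in an orthonormal basis shows that the functions $\overline{g_1}$ have type $(\Lambda_1,0)$, and $\operatorname{Re}g_1=(g_1+\overline{g_1})/2$.

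(ii) Let $a_i:E\to H_i$ correspond to the $i$-th coordinates. On the real space $H_1\oplus\cdots\oplus H_l$ define
\[
(Ah)(s)=\sqrt l\,\omega(s)\left(\langle a_i(s),h_i\rangle\right)_{i=1}^l .
\]
This operator has Hilbert--Schmidt norm at most $lM\Lambda$, and each $g\in\mathcal G$ is within $C\delta$ of the image of the unit ball. The $(N+1)$-th singular number of $A$ is at most $lM\Lambda N^{-1/2}$. So the first $N$ left singular vectors give \eqref{width}. Let $\varphi_j$ be the Gram--Schmidt vectors of $g_1,\ldots,g_N$, with $\varphi_j=0$ if the $j$-th distance in \eqref{bessel} vanishes. This distance equals $\langle\varphi_j,g_j\rangle\leq|A^*\varphi_j|+C\delta$, and $\sum_j|A^*\varphi_j|^2\leq(lM\Lambda)^2$.
\end{proof}

For a Lipschitz function $g:\R^n\to\R$ put $\ell(g)=|g(0)|+\Lip(g)$.

\begin{proposition}\label{fourier}
(i) For every integer $D\geq1$ there are functionals $m_\nu$, $\nu\in\{-D,\ldots,D\}^n$, each being the integral against a compactly supported complex measure, such that for every Lipschitz $g$ the function $g_D(z)=\sum_\nu m_\nu(g)e^{\ii\langle\nu,z\rangle}$ is real and
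\[
\sup_{|z|\leq1}|g(z)-g_D(z)|\leq\frac{C\ell(g)}D,\qquad \Lip(g_D)\leq\ell(g),\qquad\sum_\nu(1+|\nu|^2)|m_\nu(g)|^2\leq C\ell(g)^2 .
\]

(ii) For every $t\geq1$ there are a finite-dimensional Hilbert space $H_t$, a continuous map $b:\R^n\to H_t$ with $|b(z)|=1$, and a linear map $g\mapsto\widehat g\in H_t$, given by functionals of the same kind, such that
\[
|\widehat g|\leq C\sqrt t\,r_n(t)\ell(g),\qquad\sup_{|z|\leq1}|g(z)-\langle\widehat g,b(z)\rangle|\leq Cr_n(t)\ell(g).
\]
\end{proposition}

\begin{proof}
(i) Replace every argument $z_i$ of $g$ by $\arcsin(\sin z_i)$. The resulting function $\widetilde g$ is $2\pi$-periodic, coincides with $g$ on the unit ball, and $\Lip(\widetilde g)\leq\Lip(g)$. The Jackson kernel is a nonnegative trigonometric polynomial of degree at most $D$ whose integral over $[-\pi,\pi]$ is one and whose first absolute moment is at most $C/D$ (see \cite{dev}, Chapter 7). Let $g_D$ be the convolution of $\widetilde g$ with this kernel in every variable. The first two inequalities follow. The convolution does not increase the moduli of the Fourier coefficients, so the third one follows from the Parseval equality for $\widetilde g$ and $\nabla\widetilde g$.

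(ii) Take $D=\lceil t^{1/n}\rceil$, so that $1/D\leq r_n(t)$. The number $\Sigma^2=\sum_\nu(1+|\nu|^2)^{-1}$ is at most $C$ for $n=1$, $C\ln(e+D)$ for $n=2$, and $CD^{n-2}$ for $n\geq3$. In all cases $\Sigma\leq C\sqrt t\,r_n(t)$. Put
\[
\widehat g=\Sigma\left((1+|\nu|^2)^{1/2}m_\nu(g)\right)_\nu,\qquad b(z)=\Sigma^{-1}\left((1+|\nu|^2)^{-1/2}e^{-\ii\langle\nu,z\rangle}\right)_\nu .
\]
Then $\langle\widehat g,b(z)\rangle=g_D(z)$, and (i) applies.
\end{proof}

Being integrals, the operations $g\mapsto m_\nu(g)$ and $g\mapsto\widehat g$ preserve measurable dependence on parameters.

\begin{proposition}\label{lift}
For every $t\geq1$ the family $\W/\omega$ has type $\left(C\sqrt t\,r_n(t),\,Cr_n(t)\right)$.
\end{proposition}

\begin{proof}
Put $z_u=x_u/(\beta\omega)$ and $v_u=(\omega,u)$. Then $|z_u|\leq1$ and $\|v_u\|_2\leq M+1$. With the $n\times(m+1)$ matrix
\[
K(\xi,s,z)=\left[\frac{K_1(\xi,s,\beta\omega(s)z)}{\omega(s)},\ K_2(\xi,s,\beta\omega(s)z)\right]
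\]
we have $w_u(\xi)=\int_EK(\xi,s,z_u(s))v_u(s)\,ds$. For every entry of $K$ the number $\ell(K_{ij}(\xi,s,\cdot))$ does not exceed
\[
\ell_*(\xi,s)=|K_1(\xi,s,0)|+|K_2(\xi,s,0)|+\beta\gamma_1(\xi,s)+\beta\omega(s),
\]
and $\|\ell_*(\xi,\cdot)\|_2\leq C\omega(\xi)$. Let $\widehat K_{ij}(\xi,s)\in H_t$ be given by Proposition \ref{fourier}(ii). In the space $L_2(E;H_t^{m+1})$ consider the vectors
\[
a_i(\xi)=\omega(\xi)^{-1}\big(\widehat K_{ij}(\xi,\cdot)\big)_j,\qquad h_u=\big(v_{u,j}(\cdot)\,b(z_u(\cdot))\big)_j .
\]
Then $|a_i(\xi)|\leq C\sqrt t\,r_n(t)$, $|h_u|\leq M+1$, and
\[
\left|\frac{w_{u,i}(\xi)}{\omega(\xi)}-\langle a_i(\xi),h_u\rangle\right|\leq\frac{Cr_n(t)}{\omega(\xi)}\int_E\ell_*(\xi,s)|v_u(s)|\,ds\leq Cr_n(t).
\]
It remains to transfer the factor $M+1$ from $h_u$ to $a_i$.
\end{proof}

The last proposition supplies the partitions. It is essential that the vector $h$ in it may change from cell to cell.

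\begin{proposition}\label{quant}
Let $F\subset E$ be measurable, let $H$ be a separable real Hilbert space, let $a:F\to H$ be measurable with $|a|\leq\Lambda$, and let $t\geq1$. There is a partition $\Gamma$ of $F$ into at most $e^{5t}$ measurable cells such that
\[
\|(I-P_\Gamma)\langle a(\cdot),h(\cdot)\rangle\|_{L_2(F)}\leq3\Lambda\left(\mu(F)/t\right)^{1/2}
\]
for every $h:F\to H$ which is constant on each cell and satisfies $|h|\leq1$.
\end{proposition}

\begin{proof}
By scaling assume $\Lambda=\mu(F)=1$. The map $a$ is within $t^{-1/2}$ in $L_2$ of a map which takes finitely many values in the unit ball, each on a set of positive measure. So it is enough to prove the inequality for such a map, with 2 in place of 3. Among the finitely many partitions whose cells $F_j$ are unions of level sets of $a$, choose one which minimizes
\[
\Psi(\Gamma)=t\|a-P_\Gamma a\|_2^2+\sum_j\mu_j\ln\frac1{\mu_j},\qquad\mu_j=\mu(F_j).
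\]
Let $F_1$ be a largest cell. Comparison with the trivial partition gives $\ln(1/\mu_1)\leq\Psi(\Gamma)\leq t$.

Merge another cell $F_j$ with $F_1$. The means of $a$ on these cells differ by at most 2. Using the mean on $F_1$ as an approximation on the union, we see that the first term of $\Psi$ increases by at most $4t\mu_j$. The second term decreases by at least $\mu_j\ln(\mu_1/\mu_j)$. By minimality, $\mu_j\geq e^{-4t}\mu_1\geq e^{-5t}$. This bounds the number of cells.

Now fix a cell $F_j$ and a unit vector $h$. Let $\Ex$ denote the mean over $F_j$, and suppose that $Y=\langle a,h\rangle$ has variance $\sigma^2>0$ there. Split $F_j$ according to the value of the integer $\zeta$ nearest to $(Y-\Ex Y)/\sigma$, rounding upwards in case of a tie. On every new cell the variance of $Y$ is at most $\sigma^2/4$. The error in the directions orthogonal to $h$ does not increase, so the first term of $\Psi$ decreases by at least $\frac34t\sigma^2\mu_j$. The second term increases by $\mu_j$ times the entropy of $\zeta$. Since $\Ex|\zeta|\leq3/2$ and the numbers $2^{-|i|}/3$ form a probability distribution on the integers, Jensen's inequality bounds this entropy by $\Ex\ln(3\cdot2^{|\zeta|})<3$. By minimality $\sigma^2\leq4/t$. Summation over the cells completes the proof.
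\end{proof}

\section{Approximation of the Set of Trajectories}

The main result of the paper is the following.

\begin{theorem}\label{main}
Let $n,m\geq1$, $q\in(0,1)$ and $M\geq4$. For all $N\geq2$,
\begin{gather}
\sup_{\mathcal S}d_N(\W)\asymp r_n(N),\label{m1}\\
\sup_{\mathcal S}\elin_N\asymp\sup_{\mathcal S}d_N(\Z)\asymp\frac1{\ln N},\label{m2}\\
\sup_{\mathcal S_*}\epc_N\asymp r_n(\ln N).\label{m3}
\end{gather}
The constants depend only on $n,m,q,M$, and not on $k$ or $E$.
\end{theorem}

The upper estimates are contained in Theorems \ref{state}, \ref{linear} and \ref{pc}, and the lower estimates in Theorem \ref{lower}.

\begin{theorem}\label{state}
For every system in $\mathcal S$ and every $N\geq1$ there is a space $X\subset L_2(E;\R^n)$, $\dim X\leq N$, whose orthogonal projection $Q$ has the following property. For each $u\in V$ the reduced equation
\begin{equation}\label{red}
\widetilde w=QT(\Phi(\widetilde w),u)
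\end{equation}
has a unique solution $\widetilde w_u\in X$, and
\[
\|w_u-Qw_u\|_2+\|x_u-\Phi(\widetilde w_u)\|_2\leq Cr_n(N).
\]
One can take $X=\spn\{w_{u_1},\ldots,w_{u_N}\}$, with $u_1,\ldots,u_N$ chosen from any prescribed dense subset of $V$, for instance from the piecewise-constant controls.
\end{theorem}

\begin{proof}
Put $X_0=\{0\}$ and $X_j=\spn\{w_{u_1},\ldots,w_{u_j}\}$. Since $u\mapsto w_u$ is continuous, the controls can be chosen successively in the dense subset so that
\[
\dist(w_{u_j},X_{j-1})\geq\frac12\sup_{w\in\W}\dist(w,X_{j-1}).
\]
Let $X=X_N$. Proposition \ref{lift} with $t=N$ and \eqref{bessel} give
\[
\frac N4\sup_{w\in\W}\dist(w,X)^2\leq\sum_{j=1}^N\dist(w_{u_j},X_{j-1})^2\leq CNr_n(N)^2 .
\]
This estimates $\|w_u-Qw_u\|_2$. The right-hand side of \eqref{red} is a contraction of $L_2$ with constant $(\kappa_1+\kappa_2)/(1-\kappa_0)\leq q$, and it maps $w_u$ to $Qw_u$. Hence its fixed point satisfies $\|\widetilde w_u-w_u\|_2\leq\|w_u-Qw_u\|_2/(1-q)$. It remains to apply the Lipschitz map $\Phi$.
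\end{proof}

\begin{remark}
Instead of the greedy space, one may take the span of the first $N$ left singular vectors of the operator $A$ in the proof of Proposition \ref{type}. By the proof of Proposition \ref{lift}, this operator is expressed through $\omega$ and the Fourier coefficients of the kernels in the state variable. So no trajectory has to be computed to find $X$. If $f$ is affine in $x$, then $\Phi$ is affine, and $d_{N+1}(\Z)\leq Cr_n(N)$.
\end{remark}

\begin{theorem}\label{linear}
For every system in $\mathcal S$ and every $N\geq2$ we have $d_N(\Z)\leq C/\ln N$. Moreover, there is a space of controls of dimension at most $N$ whose orthogonal projection $P$ satisfies
\[
\|x_u-x_{Pu}\|_2\leq\frac C{\ln N}\qquad\text{for all }u\in V.
\]
\end{theorem}

\begin{proof}
Let $D=2^J$ with an integer $J\geq1$. We shall prove that
\begin{equation}\label{goal}
\Z/\omega\ \text{ and }\ \Y/\omega\ \text{ have type }\left(e^{C_0D},\,C/D\right).
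\end{equation}

Put $y_u=w_u/(\beta\omega)$, so that $|y_u|\leq1$. We first decompose $y_u$ into scales. For $j=0,\ldots,J$ apply Proposition \ref{lift} with $t=4^{nj}$ and note that $r_n(t)\leq Ct^{-1/(2n)}=C2^{-j}$. Taking real parts, we obtain functions $y_u^j:E\to\R^n$ such that $|y_u-y_u^j|\leq C2^{-j}$ and the family $\{y_u^j:u\in V\}$ has type $(C2^{nj},0)$. Set $y_u^{-1}=0$. Fix $\nu\in\{-D,\ldots,D\}^n$ and put $\theta_u^j=\langle\nu,y_u^j-y_u^{j-1}\rangle$. There is $C_1$ such that, with $B_j=C_1D2^{-j}$,
\begin{equation}\label{scales}
|\theta_u^j|\leq B_j,\qquad\{\theta_u^j:u\in V\}\ \text{ has type }\big(2^{(n+1)j}B_j,\,0\big),\qquad\sum_{j=0}^J\theta_u^j=\langle\nu,y_u^J\rangle .
\end{equation}

Next we approximate $e^{\ii\langle\nu,y_u^J\rangle}$, using a lower degree on each finer scale. Put
\[
l_j=\lceil6B_j\rceil+(n+2)J,\qquad\psi_{\nu,u}=\prod_{j=0}^J\,\sum_{l=0}^{l_j}\frac{(\ii\theta_u^j)^l}{l!}.
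\]
Since $\theta_u^j$ is real, the $j$-th factor differs from $e^{\ii\theta_u^j}$ by at most
\[
\frac{B_j^{l_j+1}}{(l_j+1)!}\leq\left(\frac{eB_j}{l_j+1}\right)^{l_j+1}\leq2^{-l_j}\leq D^{-n-2}.
\]
As $J+1\leq D$, it follows that
\begin{equation}\label{psi}
\big|\psi_{\nu,u}-e^{\ii\langle\nu,y_u^J\rangle}\big|\leq(1+D^{-n-2})^{J+1}-1\leq2D^{-n-1}.
\end{equation}
By \eqref{scales} and Proposition \ref{type}(i), the $j$-th factors form a family of type $(2^{(n+1)jl_j}e^{B_j},0)$. Moreover,
\[
\sum_{j=0}^J\left[(n+1)jl_j+B_j\right]\leq CD\sum_{j\geq0}(j+1)2^{-j}+CJ^3\leq CD .
\]
Hence $\{\psi_{\nu,u}:u\in V\}$ has type $(e^{CD},0)$.

For a Lipschitz function $g$, replace $g(y_u)$ by $g_D(y_u)$, then by $g_D(y_u^J)$, and then use \eqref{psi} in each of the $(2D+1)^n$ terms. By Proposition \ref{fourier}(i), for a.a. $s$ and all $g$,
\begin{equation}\label{comp}
\Big|g(y_u(s))-\sum_\nu m_\nu(g)\psi_{\nu,u}(s)\Big|\leq\frac{C\ell(g)}D .
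\end{equation}

Let $g^s(z)$ be a coordinate of $\Phi(s,\beta\omega(s)z)/\omega(s)$. Then $\ell(g^s)\leq C$, and $g^s(y_u(s))$ is the same coordinate of $x_u(s)/\omega(s)$. The single bounded function $s\mapsto m_\nu(g^s)$ has type $(C,0)$. So \eqref{comp} and Proposition \ref{type}(i) give \eqref{goal} for $\Z$.

Now let $g^{s,\varphi}(z)$ be the $i$-th coordinate of
\[
\frac1{\omega(s)}\int_EK_2\big(\xi,s,\Phi(s,\beta\omega(s)z)\big)^T\varphi(\xi)\,d\xi,\qquad\|\varphi\|_2\leq1 .
\]
Since $\|K_2(\cdot,s,0)\|_2\leq\omega(s)$, again $\ell(g^{s,\varphi})\leq C$, and $g^{s,\varphi}(y_u(s))$ is the $i$-th coordinate of $p_{u,\varphi}(s)/\omega(s)$. By Fubini's theorem $m_\nu(g^{s,\varphi})=\langle\alpha_\nu(s),\varphi\rangle$, where $\alpha_\nu(s)\in L_2(E;\mathbb C^n)$ is obtained by applying $m_\nu$ to the $i$-th column of $K_2(\cdot,s,\Phi(s,\beta\omega(s)z))/\omega(s)$. We have $\|\alpha_\nu(s)\|_2\leq C$. Thus the functions $s\mapsto m_\nu(g^{s,\varphi})$ form a family of type $(C,0)$, and \eqref{goal} for $\Y$ follows in the same way.

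By \eqref{goal} and \eqref{width},
\[
d_N(\Z)+d_N(\Y)\leq C\left(e^{C_0D}N^{-1/2}+1/D\right).
\]
Take the largest $D=2^J$ with $C_0D\leq\frac14\ln N$. Then the right-hand side is at most $C/\ln N$. If there is no such $D$, then $N\leq C$, and the same estimate holds because $\Z$ and $\Y$ are bounded by $C$. Proposition \ref{proj} completes the proof.
\end{proof}

\begin{theorem}\label{pc}
For every system in $\mathcal S$ and every $N\geq2$ there is a partition $\Gamma$ of $E$ into at most $N$ measurable cells such that for all $u\in V$
\begin{equation}\label{pcest}
\|x_u-x_{P_\Gamma u}\|_2+\|x_u-P_\Gamma x_u\|_2\leq C\left(r_n(\ln N)+\tau_N\right),\qquad\tau_N^2=\int_{\{\omega\geq N\}}\omega^2\,d\xi .
\end{equation}
The same inequality holds for every finer partition. For systems in $\mathcal S_*$ the term $\tau_N$ can be omitted.
\end{theorem}

\begin{proof}
By Proposition \ref{proj}, it is enough to find $\Gamma$ such that
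\begin{equation}\label{pcgoal}
\|(I-P_\Gamma)g\|_2\leq C\left(r_n(\ln N)+\tau_N\right)\qquad\text{for all }g\in\Z\text{ and all }g\in\Y .
\end{equation}
This property passes to finer partitions. Enlarging $C$, we may assume $N\geq e^{10}$. Put $t=\frac1{10}\ln N$, $r=r_n(t)\leq Cr_n(\ln N)$, $L=\lceil\log_2N\rceil$, and
\[
F_l=\{2^{l-1}\leq\omega<2^l\},\quad R_l=\beta2^l\quad(l=1,\ldots,L),\qquad F_*=\{\omega\geq2^L\}.
\]
On $F_l$ consider the following maps of the variable $s$ with values in Hilbert spaces:
\begin{itemize}
\item[(a)] $\omega(s)a_i(s)$, $i=1,\ldots,n$, where $a_i$ are the maps given by Proposition \ref{lift};
\item[(b)] the vectors $\widehat g\in H_t$ for $g(z)=f_i(s,R_lz)$, $i=1,\ldots,n$;
\item[(c)] for $j=1,\ldots,m$, the element of $L_2(E;H_t^n)$ whose value at $\xi$ consists of the vectors $\widehat g$ for the entries $g$ of the $j$-th column of $K_2(\xi,s,R_lz)$.
\end{itemize}
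Their direct sum $a(s)$ satisfies $|a(s)|\leq C2^l\sqrt t\,r$. Partition $F_l$ by applying Proposition \ref{quant} to $a$, the Hilbert spaces being regarded as real. Let $\Gamma$ consist of all the cells so obtained and of $F_*$. It has at most $L\sqrt N+1\leq N$ cells. Write $P=P_\Gamma$, and let $\|\cdot\|'$ be the norm of $L_2(E\setminus F_*)$.

Suppose that, on every $F_l$, a function $g$ differs by at most $C2^lr$ from $\langle a(s),h(s)\rangle$, where $h$ is constant on the cells and $|h|\leq1$. Then Proposition \ref{quant} gives
\begin{equation}\label{reg}
\|(I-P)g\|'\leq Cr\Big(\sum_{l=1}^L4^l\mu(F_l)\Big)^{1/2}\leq Cr .
\end{equation}

Fix $u\in V$ and $\varphi$, $\|\varphi\|_2\leq1$. The function $\bar x=Px_u$ is constant on the cells, and $|\bar x|\leq R_l$ on $F_l$ by \eqref{env}. Let $\bar p$ be defined by \eqref{adj} with $\bar x$ in place of $x_u$. By Propositions \ref{lift} and \ref{fourier}(ii), the estimate \eqref{reg} applies to the coordinates of $w_u$, $f(\cdot,\bar x)$ and $\bar p$. Indeed, for $w_u$ we use (a) and a constant $h$. For $f(\cdot,\bar x)$ we use (b) and $h(s)=b(\bar x(s)/R_l)$. For $\bar p$ we use (c) and $h(s)=\big(\varphi_i(\cdot)\,b(\bar x(s)/R_l)\big)_{i=1}^n$. In each case the remaining components of $h$ are zero.

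Since $x_u=[f(\cdot,x_u)-f(\cdot,\bar x)]+f(\cdot,\bar x)+w_u$, we obtain
\[
\|x_u-\bar x\|'=\|(I-P)x_u\|'\leq\kappa_0\|x_u-\bar x\|'+Cr,
\]
and so $\|x_u-\bar x\|'\leq Cr$. Also $|p_{u,\varphi}-\bar p|\leq\kappa_2|x_u-\bar x|$ pointwise, whence $\|(I-P)p_{u,\varphi}\|'\leq Cr$. On the cell $F_*$ both $x_u$ and $p_{u,\varphi}$ are bounded by $C\omega$, so this cell contributes at most $C\tau_N$. This proves \eqref{pcgoal}.

Finally, for a system in $\mathcal S_*$ we have $\tau_N\leq M(\ln N)^{-1/2}\leq Cr_n(\ln N)$.
\end{proof}

\begin{remark}
Both the dependence of $\Gamma$ on the system and some restriction on the large values of $\omega$ are necessary. Consider the scalar system $x(\xi)=\int_Eg(s)u(s)\,ds$ with $\|g\|_2=1$. It belongs to $\mathcal S$, and $h_2(\Z,\Z(U_\Gamma))=1-\|P_\Gamma g\|_2$. If $\Gamma$ is fixed in advance, there is $g$ with values $\pm1$ and $P_\Gamma g=0$, and the error is one. Next, let $g$ equal $2^jJ^{-1/2}$ on disjoint sets of measure $4^{-j}$, $j=1,\ldots,J$, and vanish elsewhere. For every measurable $F$,
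\[
\int_Fg\,ds\leq J^{-1/2}\sum_j\min\{2^j\mu(F),2^{-j}\}\leq4\left(\mu(F)/J\right)^{1/2}.
\]
So $\|P_\Gamma g\|_2^2\leq16N/J$ whenever $\#\Gamma\leq N$. Letting $J\to\infty$, we get $\sup_{\mathcal S}\epc_N\geq1$ for all $N$.
\end{remark}

\section{Sharpness of the Estimates}

We use the following theorem of Ajtai, Koml\'os and Tusn\'ady \cite{akt} (see also \cite{bob}). If $X_1,\ldots,X_L$, $Y_1,\ldots,Y_L$ are independent and uniformly distributed in $[0,1]^2$, then
\begin{equation}\label{akt}
\Ex\min_\pi\sum_{j=1}^L|X_j-Y_{\pi(j)}|\geq cL\,r_2(L),
\end{equation}
where $\pi$ runs over the permutations. Let $\mathcal L$ be the set of functions $F:\R^n\to\R$ with $\Lip(F)\leq1$ and $F(0)=0$. Below, $\sigma=(\sigma_j)$ is a vector of independent signs which take the values $\pm1$ with equal probabilities.

\begin{proposition}\label{match}
For every integer $J\geq1$ there are points $z_1,\ldots,z_J\in\R^n$, $|z_j|\leq1/(2\sqrt n)$, and functions $F_\sigma\in\mathcal L$, $\sigma\in\{-1,1\}^J$, such that
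\[
\theta_j:=\Ex\left[\sigma_jF_\sigma(z_j)\right]\geq cr_n(J),\qquad j=1,\ldots,J.
\]
\end{proposition}

\begin{proof}
We first show that for every $L\geq1$ there are $z_1,\ldots,z_L\in[0,1]^n$ with
\begin{equation}\label{rad}
\Ex\max_{F\in\mathcal L}\sum_{j=1}^L\sigma_jF(z_j)\geq cL\,r_n(L).
\end{equation}
For $n=1$ take all $z_j=1$ and use $\Ex|\sum_j\sigma_j|\geq\sqrt{L/3}$. For $n\geq3$ take distinct nonzero points of the grid with step $\eta=1/\lceil L^{1/n}\rceil$, and $F(z)=\sum_j\sigma_j\max\{\eta/2-|z-z_j|,0\}$. Let $n=2$. By the Kantorovich--Rubinstein duality \cite{vil}, the minimum in \eqref{akt} equals $\max_{F\in\mathcal L}\sum_j[F(X_j)-F(Y_j)]$. Interchanging $X_j$ and $Y_j$ whenever $\sigma_j=-1$ preserves the joint distribution. Hence the left-hand side of \eqref{akt} is at most $2\,\Ex\max_{F\in\mathcal L}\sum_j\sigma_jF(X_j)$, and some realization of $X_1,\ldots,X_L$ satisfies \eqref{rad}.

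Divide the points by $2n$, which only changes $c$ in \eqref{rad}. Let $F_\sigma$ be a maximizer there, define $\theta_1,\ldots,\theta_L$ as in the statement, and put $r=r_n(L)$. Then $\sum_j\theta_j\geq c_1Lr$. Proposition \ref{fourier}(ii) with $t=L$ gives $|\theta_j|\leq|\Ex\sigma_j\widehat F_\sigma|+Cr$. By Bessel's inequality,
\[
\sum_{j=1}^L\theta_j^2\leq2\,\Ex|\widehat F_\sigma|^2+CLr^2\leq CLr^2 .
\]
The numbers $\theta_j\geq c_1r/2$ have sum at least $c_1Lr/2$. By the Cauchy--Schwarz inequality there are at least $c_2L$ of them, where $c_2\leq1$. Take $L=\lceil J/c_2\rceil$, keep $J$ such indices, and average $F_\sigma$ over the other signs. The averages belong to $\mathcal L$, the retained $\theta_j$ are unchanged, and $r_n(L)\geq cr_n(J)$.
\end{proof}

The next proposition passes from an approximate solution of the equation to a true trajectory.

\begin{proposition}\label{test}
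Let $\kappa_0+\kappa_1+\kappa_2\leq1/9$. Suppose that $G(y,u_*)=y+a\varphi$, where $u_*\in V$, $a>0$, $\|\varphi\|_2=1$ and $\langle\varphi,y\rangle=0$.

(i) If a finite-dimensional space $X$ contains $y$ and the projection of $\varphi$ on $X$ has norm at most $1/2$, then $\dist(x_{u_*},X)\geq a/2$.

(ii) Suppose that $\langle\varphi,G(y,u)\rangle=2a\langle v,u\rangle$ for some $v$ and all $u\in V$. Then $\|x_{u_*}-x_u\|_2\geq a/5$ for every $u\in V$ with $\langle v,u\rangle\leq1/4$.
\end{proposition}

\begin{proof}
By \eqref{stab} with $q=1/9$ we have $\|x_{u_*}-y\|_2\leq9a/8$. Therefore
\[
\|x_{u_*}-y-a\varphi\|_2=\|G(x_{u_*},u_*)-G(y,u_*)\|_2\leq a/8 .
\]
Since $\sqrt3/2-1/8>1/2$, this gives (i). In (ii) put $\delta=\|x_{u_*}-x_u\|_2$. Then $\langle\varphi,x_{u_*}\rangle\geq7a/8$, while
\[
\langle\varphi,x_u\rangle\leq\langle\varphi,G(y,u)\rangle+\frac19\|x_u-y\|_2\leq\frac a2+\frac a8+\frac\delta9 .
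\]
Thus $\delta\geq a/4-\delta/9$, and $\delta\geq a/5$.
\end{proof}

\begin{theorem}\label{lower}
Let $N\geq2$. Each of the inequalities
\[
\text{(a) } d_N(\W)\geq cr_n(N),\quad\text{(b) } \epc_N\geq cr_n(\ln N),\quad\text{(c) } \elin_N\geq\frac c{\ln N},\quad\text{(d) } d_N(\Z)\geq\frac c{\ln N}
\]
holds for some system in $\mathcal S_*$ with $K_1=0$ and $\omega\equiv3$. In (a), (b) and (c) one can take $f=0$, so that $\Z=\W$.
\end{theorem}

\begin{proof}
Put $\kappa=\min\{q,1/9\}$, $K_1=0$ and $\gamma_1=0$. Only the first column of $K_2$ will be nonzero, and a scalar control is identified with a control directed along the first axis. Since $\mu$ has no atoms, any finite number of independent signs can be realized as measurable functions on $E$.

To prove (a) and (b), take $z_j$, $F_\sigma$ and $\theta_j$ from Proposition \ref{match}. Let $\sigma(s)\in\{-1,1\}^J$ and $\zeta(s)\in\{-1,1\}^n$ consist of $J+n$ independent signs. Set $f=0$ and
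\[
K_2(\xi,s,x)=n^{-1/2}\zeta(s)+\kappa F_{\sigma(\xi)\sigma(s)}(x)\,\mathbf e_1,
\]
where $\sigma(\xi)\sigma(s)$ is the coordinatewise product and $\mathbf e_1$ is the first basis vector of $\R^n$. We may take $\kappa_2=\kappa$, and $\omega\equiv3$. For fixed $\xi$ the vector $\sigma(\xi)\sigma(\cdot)$ is uniformly distributed, so
\[
\int_EF_{\sigma(\xi)\sigma(s)}(z_j)\sigma_j(s)\,ds=\theta_j\sigma_j(\xi).
\]
The same identity holds with $\xi$ and $s$ interchanged. The controls $u_j=\sqrt n\langle z_j,\zeta\rangle+\sigma_j/2$ are admissible. Put $a_j=\kappa\theta_j/2$ and $\varphi_j=\sigma_j\mathbf e_1$, and regard $z_j$ as a constant function. By the independence of $\zeta$ and $\sigma$,
\[
G(z_j,u_j)=z_j+a_j\varphi_j,\qquad\langle\varphi_j,G(z_j,u)\rangle=2a_j\langle\sigma_j,u\rangle\quad(u\in V).
\]
So Proposition \ref{test} applies for every $j$, with $a_j\geq cr_n(J)$.

For (a) take $J=4(N+n)$. Given $X$ with $\dim X\leq N$, add the constant functions to it. The squared norms of the projections of the orthonormal functions $\varphi_j$ on the enlarged space have sum at most $N+n$. One of them is at most $1/4$, and Proposition \ref{test}(i) gives $\dist(x_{u_j},X)\geq a_j/2\geq cr_n(N)$.

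For (b) take $J=\lceil32\ln N\rceil$, and let $\#\Gamma\leq N$. If $\bar\sigma$ is the mean of $\sigma$ over a cell $B$ of positive measure, then by Jensen's inequality
\[
e^{|\bar\sigma|^2}\leq\frac1{\mu(B)}\int_Ee^{\langle\bar\sigma,\sigma(s)\rangle}ds\leq\frac{e^{|\bar\sigma|^2/2}}{\mu(B)}.
\]
Consequently
\[
\sum_{j=1}^J\|P_\Gamma\sigma_j\|_2^2\leq2\sum_{B\in\Gamma}\mu(B)\ln\frac1{\mu(B)}\leq2\ln N,
\]
and $\|P_\Gamma\sigma_j\|_2\leq1/4$ for some $j$. Then $\langle\sigma_j,u\rangle\leq1/4$ for all $u\in U_\Gamma\cap V$. Proposition \ref{test}(ii) gives $h_2(\Z,\Z(U_\Gamma))\geq a_j/5\geq cr_n(\ln N)$.

In (c) and (d) only the first state coordinate is used, so we write the system as a scalar one. Let $J$ be the least integer with $2^{J-1}\geq16N$. Then $6\leq J\leq C\ln N$ and $2^{J-1}\geq4(N+J)$. Take independent signs $\sigma_1,\ldots,\sigma_J,\zeta$ on $E$, and put
\[
K_0(\xi,s)=J^{-1/2}\sum_{j=1}^J\sigma_j(\xi)\sigma_j(s),\qquad\chi(x)=\frac{\sin(\pi Jx)}{\pi J},\qquad a=\frac{\kappa}{2\pi J}.
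\]
For every $A\subset\{1,\ldots,J\}$ of odd cardinality put
\[
y_A=\frac1{2J}\sum_{j\in A}\sigma_j,\qquad v_A=\zeta\sin(\pi Jy_A)=\zeta\operatorname{Im}\prod_{j\in A}(\ii\sigma_j)=\pm\,\zeta\prod_{j\in A}\sigma_j .
\]
The $2^{J-1}$ functions $v_A$ are orthonormal and orthogonal to all $\sigma_j$. Also $\kappa\zeta\chi(y_A)=2av_A$ and $\|\sqrt J\,y_A\|_2\leq1/2$.

For (c) take $f=0$ and $K_2(\xi,s,x)=K_0(\xi,s)+\kappa\zeta(s)\chi(x)$. Then $\omega\equiv3$. The controls $u_A=\sqrt J\,y_A+v_A/2$ are admissible, and
\[
G(y_A,u_A)=y_A+a,\qquad\int_EG(y_A,u)\,d\xi=2a\langle v_A,u\rangle\quad(u\in V).
\]
If $\dim U\leq N$, then the projection of some $v_A$ on $U$ has norm at most $1/4$. Proposition \ref{test}(ii) with $\varphi\equiv1$ gives $h_2(\Z,\Z(U))\geq a/5\geq c/\ln N$.

For (d) take $f(\xi,x)=\kappa\zeta(\xi)\chi(x)$ and $K_2=K_0$. Again $\omega\equiv3$, and $G(y_A,\sqrt J\,y_A)=y_A+2av_A$. Given $X$ with $\dim X\leq N$, add $\sigma_1,\ldots,\sigma_J$ to it. The enlarged space contains all $y_A$, and the projection of some $v_A$ on it has norm at most $1/2$. Proposition \ref{test}(i) gives $d_N(\Z)\geq a\geq c/\ln N$.
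\end{proof}

This completes the proof of Theorem \ref{main}. The systems just constructed depend on $N$, but the orders cannot be improved for individual systems either.

\begin{corollary}
For every positive sequence $\delta_N\to0$ there is a single system in $\mathcal S_*$ for which all four sequences
\[
\frac{d_N(\W)}{\delta_Nr_n(N)},\qquad\frac{\epc_N}{\delta_Nr_n(\ln N)},\qquad\frac{\elin_N\ln N}{\delta_N},\qquad\frac{d_N(\Z)\ln N}{\delta_N}
\]
are unbounded.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{lower} works on any probability space without atoms. Split $E$ into sets $E_i$ of measure $2^{-i}$, $i\geq1$. On $E_i$, with the measure $2^i\mu$, take a system $(f^i,K_2^i)$ from that theorem, with $N=N_i$ and with $2^{-i/2}q/2$ in place of $q$. Use the cases (a)--(d) cyclically. Put $K_1=0$, $f=f^i$ on $E_i$, $K_2=2^{i/2}K_2^i$ on $E_i\times E_i$, and $K_2=0$ elsewhere. Then $\kappa_0,\kappa_2\leq q/2$ and $\omega\equiv3$.

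The restriction of $x_u$ to $E_i$ is the trajectory of the $i$-th system generated by the admissible control $2^{i/2}u|_{E_i}$, and all its trajectories arise in this way. Restriction to $E_i$ increases neither the dimension of a space nor the number of cells. So each of the four errors is at least $2^{-i/2}$ times the corresponding error of the $i$-th system. Hence the sequence corresponding to the $i$-th case is at least $b_i/\delta_{N_i}$ at $N=N_i$, where $b_i>0$ does not depend on $N_i$. It remains to choose $N_i$ with $b_i/\delta_{N_i}\geq i$.
\end{proof}

\section{Conclusions}

Theorem \ref{pc} supplies a rate for the internal approximation considered in \cite{src}. The adapted partition may be intersected with any partition into sets of small diameter. By Proposition \ref{basic}, replacing the finite-dimensional ball $U_\Gamma\cap V$ by a finite $\delta$-net adds at most $C\delta$ to the error. On the class $\mathcal S_*$ no choice of $N$ cells improves the order $r_n(\ln N)$. Other linear spaces of controls improve it to $1/\ln N$, and no further.

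Polynomial dimension is achieved by discretizing the integral term instead of the control. For every system in $\mathcal S$, the trajectories of $N$ suitably chosen piecewise-constant controls determine the $N$ scalar equations \eqref{red}, which reproduce all trajectories with error $O(r_n(N))$. The exponent is determined by the dimension of the state vector and is independent of the number of independent variables. These results concern the dimension of the approximation; the cost of evaluating the integrals in \eqref{red} is a separate question.

\end{document}
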